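# On Generic Data, a Second Task of Equal Size Removes All Spurious Local Minima of Wide Bias-Free Three-Layer Tanh Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A tanh perceptron with one output can have spurious local minima however many hidden units it has, because it inherits them from smaller networks. We study three-layer tanh perceptrons with several outputs and prove two results for almost all training data. First, if there are at least as many hidden units as inputs in the training set, the residual matrix at every local minimum has rank at most one. This holds with or without biases. Second, consider a network without biases and with input dimension at least two, whose outputs are trained on separate sets of $n$ examples each. With at least two outputs and at least $n$ hidden units, every local minimum has zero error, and the Hessian has a negative eigenvalue at every other critical point. No regularizer or special unit is used, and the second task may consist of random noise. We also construct open sets of targets for which spurious minima of rank one exist at all large widths. The proofs use Ax's theorem on the transcendence of exponentials.

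## 1 Introduction

It was long hoped that a multilayer perceptron (MLP) with one hidden unit per training example has no spurious, that is, non-global, local minima. Yu and Chen ([2]) stated this for sigmoidal networks. Fukumizu and Amari ([1]) found a mechanism that works against it: splitting a hidden unit can turn a minimum of a small network into a segment of local minima of a larger one. Ding, Li and Sun ([3]) then disproved the statement of [2]. For a sigmoidal network with scalar input and output, their counterexamples occupy a set of targets of positive measure. Neither width nor a small perturbation of the data is therefore enough. The minima obtained by splitting are studied further in [4], [5] and [6].

The known positive results have weaker conclusions or additional hypotheses. Width removes spurious valleys and basins ([7], [8]), but this leaves non-strict local minima possible. Other theorems assume linearly independent inputs, or nondegeneracy of the critical point ([9]). Soudry and Carmon ([10]) treat almost all data, for differentiable minima of piecewise linear networks with dropout-like noise. Spurious minima can also be removed by adding a special neuron together with a regularizer ([11], [12]).

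The construction of [1] uses the fact that the output is a scalar. Its authors observed that, with several outputs, the split points should in general be saddles, and they left the existence of local minima in that case open. Fukumizu et al. ([4]) proved the saddle property under hypotheses on two matrices evaluated at the critical point. Such hypotheses are hard to verify, since they must hold at every critical point, and these points are solutions of transcendental equations. Extra outputs have long been used to assist learning ([13]). Milanesio, Ingrosso and Osella ([14]) observed numerically that an auxiliary task can rescue runs that fail with a single output.

This paper treats all the critical points of a tanh network at once, for almost all data. The results are the following.

1. At a local minimum with linearly dependent hidden units, the residual matrix has rank at most one (Theorem 1). In particular, a network with $M$ outputs and one hidden unit per training input fits at least $M-1$ output directions exactly at every local minimum.
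2. Suppose that there are no biases, the input dimension is at least two, and each output has its own examples. A task with no more examples than hidden units is fitted exactly at every local minimum, provided that some other task is at least as large (Theorem 2). Two tasks of equal size thus leave no spurious local minimum at that width.
3. Spurious minima of rank one exist for open sets of targets when one task is much larger than the others, and when sufficiently many outputs share sufficiently many inputs (Theorem 3).

To our knowledge, Theorem 2 is the first result that excludes all spurious local minima of an unregularized real tanh network for arbitrarily many generic examples in a fixed input dimension.

Section 2 introduces the model. Section 3 regards a critical point as a function of the data and develops the main tool. Section 4 gives the results on local minima, and Section 5 lists what remains open. Three of the proofs are placed in the Appendix.

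## 2 The MLP model with several outputs

### 2.1 Basic definitions

Let $\varphi=\tanh$. A network with $L$ input units, $H$ hidden units and $M$ linear output units computes

$$f(x;\theta)=\sum_{j=1}^H v_j\,\varphi(w_j^T\tilde x)+v_0,\qquad v_j\in\mathbb R^M,\quad w_j\in\mathbb R^d. \tag{1}$$

We consider two models.

- *With biases*, as in [1]: $\tilde x=(1,x^T)^T$, $d=L+1$ and $L\ge1$.
- *Without biases*: $\tilde x=x$, $d=L\ge2$, and $v_0$ is absent.

We write $\bar w\in\mathbb R^L$ for $w$ with its bias component, if any, removed.

The training inputs are $x_1,\dots,x_N$, and $X$ is the $N\times d$ matrix with rows $\tilde x_i^T$. Output $m$ has a target $y_{im}$ for each $i$ in a nonempty set $I_m$ of size $N_m$. Put $\Omega=\{(i,m)\mid i\in I_m\}$. We speak of *common inputs* if every $I_m$ equals $\{1,\dots,N\}$, and of *separate tasks* if the $I_m$ form a partition of this set. "Almost all data" refers to Lebesgue measure on $\mathbb R^{NL}\times\mathbb R^\Omega$.

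Let $F$ be the $N\times M$ matrix with rows $f(x_i;\theta)^T$. The error function is

$$E(\theta)=\sum_{(i,m)\in\Omega}\ell(y_{im},F_{im}). \tag{2}$$

We assume that $\ell(y,z)$ is real analytic and nonnegative, that $\ell(y,y)=0$, and that $\ell_{yz}$ never vanishes. The square loss $\frac12(y-z)^2$ is the main example.

The *residual matrix* $R$ has entries $\ell_z(y_{im},F_{im})$ on $\Omega$ and zero elsewhere. Its columns are $r_1,\dots,r_M$. By the assumptions on $\ell$, we have $r_m=0$ exactly when output $m$ fits all its targets.

A critical point is *second-order critical* if its Hessian is positive semidefinite, and is a *strict saddle* otherwise. Every local minimum is second-order critical.

### 2.2 Redundant hidden units

Functions act on vectors componentwise, and $\circ$ is the componentwise product. Define

$$\varphi_j=\varphi(Xw_j),\qquad \psi_j=\varphi'(Xw_j),\qquad B_j=R^T\operatorname{diag}(\psi_j)X,$$

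$$A_j(c)=X^T\operatorname{diag}\big(Rc\circ\varphi''(Xw_j)\big)X\qquad(c\in\mathbb R^M).$$

All entries of $\psi_j$ are positive. For $M=1$, the matrix $A_j(v_j)$ is the one that governs splitting in [1]. The matrix $B_j$ is the additional one considered in [4].

The critical points are the solutions of

$$R^T\varphi_j=0,\qquad B_j^Tv_j=0\qquad(1\le j\le H), \tag{3}$$

together with $R^T\mathbf 1=0$ in the model with biases.

Let $\mathcal F\subset\mathbb R^N$ be the span of $\varphi_1,\dots,\varphi_H$, with $\mathbf 1$ added in the model with biases. We call $\theta$ *redundant* if these spanning vectors are linearly dependent. Splitting a unit produces a redundant parameter. If $H\ge N$, every critical point with $R\ne0$ is redundant, because (3) confines $\mathcal F$ to a hyperplane.

Let $J$ be the Jacobian of $\theta\mapsto F|_\Omega$. The Hessian of $E$ is $J^T\operatorname{diag}(\ell_{zz})J+Q$, where

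$$Q(\delta,\delta')=\sum_{j=1}^H\big(\delta v_j^TB_j\,\delta'w_j+\delta'v_j^TB_j\,\delta w_j+\delta w_j^TA_j(v_j)\,\delta'w_j\big). \tag{4}$$

**Lemma 1.** *At a second-order critical point, $J\delta=0$ and $Q(\delta,\delta)=0$ imply $Q(\delta,\cdot)=0$. In particular, suppose that $\sum_jc_j\varphi_j$ vanishes on $I_m$, or is constant there in the model with biases. Then $c_jB_j^Te_m=0$ for every $j$.*

*Proof.* A vector on which a semidefinite form vanishes belongs to the kernel of the form. For the second assertion, take $\delta v_j=c_je_m$ and $\delta w_j=0$, and cancel the constant with $\delta v_0$. □

## 3 Critical points as functions of the data

### 3.1 Analytic families

**Lemma 2.** *Consider a property of the data and $\theta$ defined by finitely many analytic equations and inequalities. Suppose that the set of data for which some $\theta$ has the property is not a null set. Then there are a ball $Z$ in the data space and an analytic map $\theta$ on $Z$ that has the property everywhere.*

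*Proof.* A semianalytic set is a countable union of analytic manifolds ([15]). By Sard's theorem, the projection of one of these manifolds to the data space is a submersion at some point. Take a local section. □

Semidefiniteness and conditions on ranks are properties of this kind. We will prove Theorems 1 and 2 by showing that no analytic family of counterexamples exists.

Let $\mathcal M$ be the field of quotients of real analytic functions on $Z$. The entries of $X,\theta,R,\varphi_j$ belong to $\mathcal M$, and we do linear algebra over this field. A *generic point* of $Z$ is a point outside a suitable countable union of proper analytic subsets. Ranks over $\mathcal M$ are the ranks at generic points.

A *derivation* is an $\mathbb R$-linear map $D:\mathcal M\to\mathcal M$ satisfying the Leibniz rule. Vector fields are derivations. A general derivation can be applied to any polynomial identity, but it need not obey the chain rule for $\tanh$. The possible failures of that rule are determined by the following result.

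**Ax's theorem** ([16], Theorem 3). *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $C$. Suppose that $z_a\ne0$ and $Dz_a=z_aDy_a$ for all $D\in\Delta$ and $1\le a\le n$. If $y_1,\dots,y_n$ are $\mathbb Q$-linearly independent modulo $C$, then*

$$\operatorname{trdeg}_C C(y_1,\dots,y_n,z_1,\dots,z_n)\ \ge\ n+\operatorname{rank}(Dy_a)_{D,a}.$$

A subspace of $\mathbb R^p$ is *rational* if it is spanned by rational vectors. The *rational hull* of a map $t:Z\to\mathbb R^p$ is the smallest rational subspace that contains all differences of its values.

**Lemma 3.** *Let $Z$ be a ball of any dimension, and let $t:Z\to\mathbb R^p$ be analytic with rational hull $U$. For every $\eta\in U\otimes\mathcal M$ there is a derivation $D$ such that*

$$D\varphi(t)=\varphi'(t)\circ(Dt+\eta).$$

The proof is in Appendix A.

Almost every $X$ satisfies the following condition.

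**(G)** Any $d$ or fewer rows of $X$ are linearly independent. If a rational subspace $U\subset\mathbb R^N$ contains $Xw$ for some $w$ with $\bar w\ne0$, then $U+\operatorname{col}X=\mathbb R^N$.

To see the second part, put $U'=U+\mathbb R\mathbf 1$ with biases and $U'=U$ without. For almost all inputs, the map $\bar w\mapsto(x_i^T\bar w)_i \bmod U'$ has maximal rank, so it is surjective if it is not injective. There are only countably many $U$.

**Lemma 4.** *Let $X$ satisfy (G), and let $R$ be a constant matrix with $N$ rows. Let $w(s)$ and $c(s)$ be analytic on an interval, with*

$$R^T\varphi(Xw)=0,\qquad X^T\big(Rc\circ\varphi'(Xw)\big)=0,\qquad Rc\ne0 .$$

*Then $\bar w$ is constant. If $\bar w\ne0$, then $w$ is constant.*

*Proof.* The vector $\lambda=Rc\circ\varphi'(Xw)$ is nonzero and orthogonal to $\operatorname{col}X$. Let $U$ be the rational hull of $Xw(s)$. For $\eta\in U$, apply the derivation of Lemma 3 to $R^T\varphi(Xw)=0$ and multiply by $c^T$. This gives

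$$0=\lambda^T(X\,Dw+\eta)=\lambda^T\eta.$$

Thus $U+\operatorname{col}X\ne\mathbb R^N$, and (G) shows that $\bar w$ is constant.

Suppose next that $\bar w\ne0$ and that the bias $b$ varies. The functions $b\mapsto\varphi(\alpha+b)$ for distinct real $\alpha$ have distinct poles, so they are linearly independent. Hence the rows of $R$ sum to zero on each level set of $i\mapsto x_i^T\bar w$. It follows that $\lambda$ is orthogonal to the rational subspace of vectors that are constant on these level sets. That subspace contains $Xw$, which contradicts (G). □

### 3.2 Variations of the targets

Fix an analytic family of critical points on a ball $Z$ of data. Let $\mathcal Y$ be the $\mathcal M$-span of the vector fields $\partial/\partial y_{im}$, and put

$$\mathcal Y_0=\{\partial\in\mathcal Y\mid\partial R=0\},\qquad \mathcal T=\{\partial R\mid\partial\in\mathcal Y\},\qquad \mathcal N=\{\partial F|_\Omega\mid\partial\in\mathcal Y_0\}.$$

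**Lemma 5.** *The spaces $\mathcal T$ and $\mathcal N$ are orthogonal complements in $\mathcal M^\Omega$. Every $\partial\in\mathcal Y_0$ satisfies*

$$B_j\,\partial w_j=0,\qquad B_j^T\partial v_j+A_j(v_j)\,\partial w_j=0, \tag{5}$$

*so that $Q(\partial\theta,\cdot)=0$. If in addition $B_j^Tc=0$ and $Rc\ne0$ for some $c\in\mathcal M^M$, then $\partial\bar w_j=0$ and $\partial\varphi_j\in\mathcal F$.*

*Proof.* Criticality gives $\langle R,\partial F\rangle=0$ for $\partial\in\mathcal Y$. Differentiating this for coordinate fields, and using the equality of mixed derivatives, we obtain

$$\langle\partial'R,\partial F\rangle=\langle\partial R,\partial'F\rangle\qquad(\partial,\partial'\in\mathcal Y).$$

Hence $\mathcal N\perp\mathcal T$. If $\partial R=0$ and $\partial F|_\Omega=0$, then $\partial=0$, because $\ell_{yz}\ne0$. Therefore $\dim\mathcal N=\dim\mathcal Y_0=|\Omega|-\dim\mathcal T$.

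Equations (5) are the derivatives of (3). For the last assertion, apply Lemma 4 to the integral curve of $\partial$ through a generic point. Either $w_j$ is constant on the curve, or $\bar w_j=0$ and only the bias moves. In the latter case $\partial\varphi_j$ is a multiple of $\mathbf 1$. □

**Lemma 6.** *Suppose that the family is second-order critical. Let $\delta$ change only the weights $w_j$ of units with $Rv_j=0$. If $J\delta\in\mathcal N$, then $B_j\,\delta w_j=0$ for all $j$.*

*Proof.* Choose $\partial\in\mathcal Y_0$ with $J(\delta-\partial\theta)=0$. We have $Q(\partial\theta,\cdot)=0$. Also $Q(\delta,\delta)=0$, since $A_j(v_j)=0$ for the units concerned. Lemma 1, applied to $\delta-\partial\theta$ at generic points, gives $Q(\delta,\cdot)=0$. The assertion follows from (4). □

### 3.3 Variations of the inputs

The inputs enter (3) in two places: inside the activation function, and as the factor $X$ in $B_j$. The next proposition lets us vary the second occurrence alone, while the residual stays fixed.

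**Proposition 1.** *Let $\Xi\in\mathbb R^{N\times d}$, with first column zero in the model with biases. There are a derivation $D$ and vectors $\omega_j\in\mathcal M^d$ such that*

$$DX=\Xi,\qquad DR=0,\qquad D\varphi_j=\psi_j\circ X\omega_j\quad(1\le j\le H). \tag{6}$$

*Proof.* Let $U$ be the rational hull of $T=(Xw_1,\dots,Xw_H)$. Given $\eta\in U\otimes\mathcal M$, take the derivation of Lemma 3 and subtract a vector field that has the same effect on $X$. We obtain a derivation $D_\eta$ with

$$D_\eta X=0,\qquad D_\eta\varphi_j=\psi_j\circ(X\,D_\eta w_j+\eta_j). \tag{7}$$

Let $\partial_\Xi$ be differentiation in the input direction $\Xi$. Put $\eta=-\partial_\Xi T$ and $D=\partial_\Xi+D_\eta$. Then $D$ satisfies the first and third equations of (6), with $\omega_j=D_\eta w_j$.

Since $\varphi'=1-\varphi^2$, we also have $D\psi_j=\varphi''(Xw_j)\circ X\omega_j$. Applying $D$ to (3) gives

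$$(DR)^T\varphi_j=-B_j\omega_j,$$

$$X^T\big((DR)v_j\circ\psi_j\big)=-B_j^TDv_j-A_j(v_j)\omega_j-\Xi^T(Rv_j\circ\psi_j).$$

With biases we also get $(DR)^T\mathbf 1=0$. For $\partial\in\mathcal Y_0$ it follows that

$$\langle DR,\partial F\rangle=-\sum_j\Big[\omega_j^T\big(B_j^T\partial v_j+A_j(v_j)\partial w_j\big)+(Dv_j)^TB_j\partial w_j+(Rv_j\circ\psi_j)^T\Xi\,\partial w_j\Big].$$

The first two terms vanish by (5). The third vanishes if $Rv_j=0$. If $Rv_j\ne0$, Lemma 5 with $c=v_j$ gives $\Xi\,\partial w_j=0$.

Thus $DR\in\mathcal N^\perp=\mathcal T$, so $DR=\partial'R$ for some $\partial'\in\mathcal Y$. Replace $D$ by $D-\partial'$ and $\omega_j$ by $\omega_j-\partial'w_j$. □

Suppose now that $B_j^Te_m=0$ throughout $Z$. Applying the derivation (6) to this identity and to $R^T\varphi_j=0$, we find that for every admissible $\Xi$ the system

$$A_j(e_m)\,\omega_j=-\Xi^T(r_m\circ\psi_j),\qquad B_j\,\omega_j=0 \tag{8}$$

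has a solution. The same $\omega_j$ serves for all $m$ with $B_j^Te_m=0$.

## 4 Local minima with several outputs

### 4.1 The rank of the residual

**Theorem 1.** *Consider either model, with any sets $I_m$. For almost all data, every redundant second-order critical point has the following properties.*

*(a) The residual matrix has rank at most one.*

*(b) If the inputs are common, $M\ge2$ and $E>0$, then $\dim\mathcal F\ge N-d$.*

*In particular, if $H\ge N$, then $\operatorname{rank}R\le1$ at every local minimum.*

*Proof.* By Lemma 2, it suffices to prove both assertions at a generic point of an analytic family of redundant second-order critical points.

(a) By Lemma 1, some $B_j$ vanishes at each point of $Z$. A ball is not a finite union of proper analytic subsets, so one $B_j$ vanishes identically. Then (8) holds for all $m$.

As $\Xi$ varies, the tuples $(\Xi^T(r_m\circ\psi_j))_{m\le M}$ span a space of dimension $L\cdot\operatorname{rank}R$. By (8), this space lies in the image of the map

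$$\omega\mapsto(A_j(e_m)\omega)_{m\le M}.$$

Without biases, the image has dimension at most $L$.

With biases, we may restrict the map to the subspace on which every $A_j(e_m)\omega$ has first entry zero. If this subspace is proper, its dimension is at most $L$. Otherwise the symmetric matrices $A_j(e_m)$ all have first row and column zero, and the image again has dimension at most $L$.

In all cases $L\cdot\operatorname{rank}R\le L$.

(b) Write $R=ru^T$ with $r,u\ne0$ over $\mathcal M$. Then $B_j=ub_j^T$, where $b_j=X^T(r\circ\psi_j)$. Every element of $\mathcal T$ has the form $r'u^T+ru'^T$. Lemma 5 therefore gives

$$r^\perp\otimes u^\perp\subset\mathcal N. \tag{9}$$

Let $K=\{j\mid b_j\ne0\}$. For $j\in K$, equation (3) gives $u^Tv_j=0$, and hence $Rv_j=0$.

The vectors $v_j$, $j\in K$, are linearly independent. Indeed, suppose that $\sum_Kc_jv_j=0$, and choose $\delta w_j$ with $b_j^T\delta w_j=c_j$. Then $J\delta=\sum_K(\psi_j\circ X\delta w_j)v_j^T$ lies in $r^\perp\otimes u^\perp$. By (9) and Lemma 6, every $c_j$ is zero. Thus $|K|\le M-1$.

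Now reduce the columns of the matrices in (9) modulo $\mathcal F\subset r^\perp$. The left side has an image of dimension $(N-1-\dim\mathcal F)(M-1)$. On the right side, units outside $K$ contribute nothing, by Lemma 5 with $c=u$. Each unit in $K$ contributes at most $d-1$ dimensions, since $b_j^T\partial w_j=0$ by (5). Hence $N-1-\dim\mathcal F\le d-1$. □

For the square loss and common inputs, part (a) bounds the error. Write $R=ru^T\neq0$ with $\|r\|=1$. Then $r^TF=0$ by (3), so $u=-Y^Tr$, where $Y=(y_{im})$. Every redundant local minimum therefore satisfies

$$E\le\tfrac12\|Y\|_{\mathrm{op}}^2 .$$

The zero network, by comparison, has error equal to half the sum of all the squared singular values of $Y$.

Part (b) gives a range in which the observation of [1] is valid. Take the model with biases, common inputs, $M\ge2$ and almost any data. Every critical point of positive error obtained by splitting units of a network with fewer than $N-L-2$ hidden units is a strict saddle.

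### 4.2 Separate tasks

For separate tasks, the columns of $R$ have disjoint supports. Theorem 1 then says that a local minimum of a wide network fails on at most one task. To exclude this last failure, we need to count the hidden units that can be stationary for one residual.

**Proposition 2.** *Consider an analytic family of critical points, on a ball of data, in the model without biases. Suppose that $r_m\ne0$, that $B_j^Te_m=0$ for $1\le j\le k$, and that $w_1,\dots,w_k$ are distinct up to sign. Then at a generic point the restrictions of $\varphi_1,\dots,\varphi_k$ to $I_m$ are linearly independent. Since they are orthogonal to $r_m$, we have $k\le N_m-1$.*

The proof is in Appendix B.

**Theorem 2.** *Consider the model without biases ($L\ge2$) and separate tasks. Suppose that $H\ge N_m$, and that $N_{m'}\ge N_m$ for some $m'\ne m$. For almost all data, task $m$ is fitted exactly at every second-order critical point.*

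*In particular, suppose that the two largest tasks both have $n$ examples and that $H\ge n$. For almost all data, every local minimum has zero error, and every critical point of positive error is a strict saddle.*

*Proof.* Otherwise Lemma 2 gives an analytic family of second-order critical points with $r_m\ne0$.

The restrictions of $\varphi_1,\dots,\varphi_H$ to $I_m$ lie in a hyperplane, so they are linearly dependent. By Lemma 1, there is a unit with $B_j^Te_m=0$ throughout $Z$.

For any such unit, the right side of the first equation in (8) spans $\mathcal M^L$ as $\Xi$ varies. Thus $A_j(e_m)$ is invertible and the vectors $\omega_j$ span $\mathcal M^L$. The second equation in (8) now gives $B_j=0$. The proof of Theorem 1(a) shows that $R$ has rank one. Therefore all its columns other than $r_m$ vanish identically. By Lemma 5,

$$\mathcal N\ \text{ contains every element of }\mathcal M^\Omega\text{ that vanishes on task }m. \tag{10}$$

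Suppose that $B_j\ne0$ for some other unit. Only row $m$ of $B_j$ is nonzero, so (3) forces the $m$th entry of $v_j$ to be zero. Then $Rv_j=0$, and no change of $w_j$ affects task $m$. By (10) and Lemma 6, $B_j\,\delta w_j=0$ for every $\delta w_j$. This is a contradiction.

Hence $B_j=0$ for all $j$. Lemma 5 with $c=e_m$ gives $\partial w_j=0$ for all $j$ and all $\partial\in\mathcal Y_0$. The elements of $\mathcal N$ therefore come from changes of the output weights alone. By (10), the restrictions of the $\varphi_j$ to $I_{m'}$ span a space of dimension $N_{m'}$. There must be at least $N_{m'}\ge N_m$ units that are distinct up to sign, contrary to Proposition 2. □

**Corollary.** *Under the hypotheses of the second part of Theorem 2, for almost all data and almost all initial parameters, the gradient flow of $E$ either tends to infinity in norm or converges to a point of zero error.*

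*Proof.* A gradient trajectory of an analytic function either tends to infinity or converges to a critical point ([17], Theorem 2.2). It remains to exclude strict saddles, for which we use the argument of [18]. By the center-stable manifold theorem, each strict saddle has a neighborhood in which the points whose forward orbits never leave form a null set. Countably many such neighborhoods cover all strict saddles. The preimages of these null sets under the flow at integer times are again null. □

### 4.3 Existence of local minima

The conclusion of Theorem 1 cannot be strengthened to $R=0$, and the condition on $N_{m'}$ in Theorem 2 cannot be dropped. Put

$$n_k=1+k(d+1)(d+2)/2 .$$

**Theorem 3.** *Consider either model with the square loss, in one of the following settings.*

*(a) Separate tasks, with $H\ge N_1\ge n_k$, where $k=\max(1,N_2,\dots,N_M)$.*

*(b) Common inputs, with $H\ge N\ge n_2$ and $M\ge N-1$.*

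*For almost all inputs, there is a nonempty open set of targets for which $E$ has a local minimum of positive error, although its global minimum is zero.*

The proof is in Appendix C. Part (a) includes $M=1$, so the minima that the second task removes do occur without it.

Part (b) answers the existence question of [1] affirmatively, in the model of that paper, when there are sufficiently many outputs. With biases, these minima arise by splitting one unit of a network with $N-2$ hidden units. By Theorem 1(b), that number could be lowered by at most $L$.

### 4.4 Remarks

Theorem 2 can be used for a problem with one output and $n$ examples. Add a second output, and train it on $n$ examples drawn from any distribution with a joint density. By Fubini's theorem, for almost every original data set, the resulting bias-free network with $H\ge n$ almost surely has no spurious local minimum. Its minima fit the original data exactly.

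The second task needs its own inputs. With common inputs, a residual of rank one can involve all the outputs, as it does in Theorem 3(b).

A constant input coordinate is not generic, so Theorem 2 does not cover exact biases. It does apply if that coordinate is perturbed for each example by independent noise with a density, however small the noise is.

## 5 Conclusion

For almost all data, the local minima that a tanh network inherits by splitting have residuals of rank at most one. In a network with one hidden unit per training input, all local minima have this property. Such minima can persist on open sets of targets. Without biases, however, two separate tasks of $n$ examples each exclude them as soon as $H\ge n$. The reason is a count: an unfitted task allows at most $n-1$ distinct hidden units, while the other task requires $n$.

Several questions remain. We have not proved Theorem 2 with biases. For common inputs, we have not decided whether spurious minima of wide networks occur on open sets of targets when $M$ is small, for example when $M=2$. Our results concern finite parameters and generic real targets, so they say nothing about diverging weights or discrete labels. They also give no lower bound on the negative curvature at a saddle, and therefore no bound on the length of a plateau.

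# Appendix

## A Proof of Lemma 3

Put $z_a=e^{2t_a}$, so that $\varphi(t_a)=(z_a-1)/(z_a+1)$. We must find $D$ for which the vector

$$\kappa(D)=\Big(\frac{Dz_a}{2z_a}-Dt_a\Big)_{a\le p}$$

equals $\eta$. If an integer combination of the $t_a$ is constant, then so is the corresponding monomial in the $z_a$. Hence $\kappa(D)\in U\otimes\mathcal M$ for every derivation $D$.

Number the coordinates so that $t_1,\dots,t_n$ is a maximal subset that is $\mathbb Q$-independent modulo constants. Projection onto these coordinates is an isomorphism from $U$ to $\mathbb R^n$. It therefore suffices to prescribe the first $n$ entries of $\kappa(D)$.

Let $K=\mathbb R(t_1,\dots,t_n,z_1,\dots,z_n)$ have transcendence degree $e$. Its $\mathbb R$-linear derivations form a $K$-space of dimension $e$. The first $n$ entries of $\kappa$ define a linear map from this space to $K^n$. Let $\Delta$ be its kernel.

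The partial derivatives on $Z$, viewed as maps $K\to\mathcal M$, belong to $\Delta\otimes_K\mathcal M$. Thus the common constants of $\Delta$ are the real numbers. An element of $\Delta$ is determined by its values on $t_1,\dots,t_n$, so the rank in Ax's theorem equals $\dim\Delta$. That theorem gives $e\ge n+\dim\Delta$, which means that the map to $K^n$ is surjective.

In characteristic zero, derivations of $K$ extend to $\mathcal M$. Taking $\mathcal M$-linear combinations of such extensions finishes the proof. □

## B Proof of Proposition 2

We use a case of the classical converse of Abel's theorem, which goes back to Lie and Darboux (see [19], [20]). We include the standard argument.

**Lemma 7.** *Let $P_j$ and $h_j$ ($1\le j\le k$) be analytic near $0$, with the $P_j(0)$ distinct and $h_j'(0)\ne0$. For small $\alpha,\beta$, let $q_j(\alpha,\beta)$ be the small solution of $q=\alpha+\beta P_j(q)$. If $\sum_jh_j(q_j)$ is constant, then each $P_j$ is algebraic over $\mathbb R(q)$.*

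*Proof.* We have $\partial_\beta q_j=P_j(q_j)\,\partial_\alpha q_j$. Put

$$\sigma_\nu=\sum_jP_j(q_j)^\nu\,h_j'(q_j)\,\partial_\alpha q_j .$$

If $G_j$ is a primitive of $P_j^\nu h_j'$, then $\sigma_\nu$ and $\sigma_{\nu+1}$ are the derivatives of $\sum_jG_j(q_j)$ in $\alpha$ and $\beta$, respectively. Hence $\partial_\alpha\sigma_{\nu+1}=\partial_\beta\sigma_\nu$. Since $\sigma_0=0$, induction shows that every $\sigma_\nu$ is a polynomial in $\alpha$.

Set $\beta=0$, and write $\prod_j(p-P_j(\alpha))=p^k+\sum_{\mu<k}c_\mu(\alpha)p^\mu$. Then

$$\sigma_{\nu+k}+\sum_{\mu<k}c_\mu\,\sigma_{\nu+\mu}=0\qquad(0\le\nu<k).$$

The determinant of this system is $\prod_jh_j'\prod_{i<j}(P_i-P_j)^2\ne0$. Thus the $c_\mu$ are rational functions. □

*Proof of Proposition 2.* Put $r=r_m$. Keep only the rows on which $r$ is not identically zero, and let $n$ be their number. From now on, $X,r,\varphi_j,\psi_j$ denote restrictions to these rows. Since $X^T(r\circ\psi_j)=0$, condition (G) gives $n>L$. By (8), the matrices $A_j(e_m)$ are invertible. In particular $w_j\ne0$, because $\varphi''(0)=0$.

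Let $U\subset\mathbb R^{n\times k}$ be the rational hull of $T=(Xw_1,\dots,Xw_k)$. Construct the derivations $D_\eta$ of (7) for this $T$. Fix a generic point of $Z$, and mark the values of $X,r,T$ there by the subscript $0$.

Suppose that $\sum_ja_j\varphi_j=0$ at this point, with $a\ne0$. Let $\lambda_j$ be the value there of $a_j\,r\circ\psi_j$, and let $\Lambda$ be the matrix with these columns. We have $X_0^T\Lambda=0$.

**Step 1: $\Lambda$ is orthogonal to $U$.** For $\eta\in U$, apply $D_\eta$ to $r^T\varphi_j=0$. Since $X^T(r\circ\psi_j)=0$, this gives

$$(D_\eta r)^T\varphi_j+(r\circ\psi_j)^T\eta_j=0.$$

Evaluate at the chosen point, multiply by $a_j$ and sum over $j$. The result is $\langle\Lambda,\eta\rangle=0$.

**Step 2: an identity with two independent matrices.** Put $\Pi_0=\operatorname{diag}(r_0)X_0$. Because $A_j(e_m)$ is invertible, for $(X',\Pi)$ near $(X_0,\Pi_0)$ the equation

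$$\Pi^T\varphi'(X'w)=0 \tag{11}$$

has a unique solution $w_j(X',\Pi)$ near the given value of $w_j$. We claim that

$$\sum_j\lambda_j^TX'w_j(X',\Pi)=0\qquad\text{for all }(X',\Pi)\text{ near }(X_0,\Pi_0). \tag{12}$$

Let $V$ be the real Zariski closure of the image of $Z$ under $(X,r,\Phi)$, where $\Phi=\varphi(T)$. It is irreducible, and the image is not contained in its singular locus. Near the image of our generic point, $V$ is therefore an analytic manifold whose tangent space is defined by the linearized polynomial equations of $V$. Applying a derivation to $(X,r,\Phi)$ gives a tangent vector wherever the result is finite. We will use only finitely many derivations and their linear combinations, so finiteness holds at a generic point.

On this part of $V$, put $\tau=\operatorname{artanh}\Phi$. Then

$$X^T\big(r\circ\varphi'(\tau_j)\big)=0,\qquad \tau\in T_0+U. \tag{13}$$

Indeed, the first equation is polynomial in $(X,r,\Phi)$. The second says that certain monomials in the quantities $(1+\Phi_{ij})/(1-\Phi_{ij})$ are constant, one for each integer vector orthogonal to $U$.

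Let $\mathcal K(X')$ be the space of matrices in $U$ whose columns lie in $\operatorname{col}X'$. Its dimension is constant near the generic matrix $X_0$, so these spaces form an analytic vector bundle. Let $T(X')\in T_0+U$ be the value of $T$ when the retained inputs are changed to $X'$ and all other data are fixed. Consider the map

$$\big((X,r,\Phi),\,X',\,\kappa\big)\longmapsto\big(\operatorname{diag}(r)X,\ X',\ \tau-T(X')-\kappa\big),$$

defined for $(X,r,\Phi)\in V$ and $\kappa\in\mathcal K(X')$, with values in $\mathbb R^{n\times L}\times\mathbb R^{n\times L}\times U$. Its differential at the base point, where $\kappa=0$, is surjective:

- Varying $X'$ produces any second component.
- Varying $\kappa$ produces $0\times0\times\mathcal K(X_0)$.
- The derivation (6) produces $(\operatorname{diag}(r_0)\Xi,0,0)$ modulo that subspace, and $r_0$ has no zero entry.
- The derivation $D_\eta$ produces a vector with second component zero and third component in $\eta+\mathcal K(X_0)$.

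Hence every $(\Pi,X',0)$ near $(\Pi_0,X_0,0)$ has a preimage near the base point. At this preimage the columns of $\tau$ lie in $\operatorname{col}X'$. By (13) and the uniqueness in (11), they equal $X'w_j(X',\Pi)$. Step 1 gives $\langle\Lambda,\tau\rangle=\langle\Lambda,T_0\rangle=0$, which is (12).

Discard the indices with $a_j=0$ and renumber the others.

**Step 3: choice of $\Pi$ and of a direction.** Write $w_j(\Pi)=w_j(X_0,\Pi)$. Differentiating (11) gives

$$\delta w_j=-\big[\Pi^T\operatorname{diag}(\varphi''(X_0w_j))X_0\big]^{-1}\delta\Pi^T\varphi'(X_0w_j). \tag{14}$$

Thus each map $\Pi\mapsto w_j(\Pi)$ is a submersion. Almost every $\Pi$ near $\Pi_0$ has the following two properties.

(i) *The vectors $w_j(\Pi)$ are pairwise non-parallel.* Otherwise, by analyticity, two of them satisfy $w_{j'}=\mu w_j$ for all $\Pi$ near $\Pi_0$, where $|\mu(\Pi)|\ne1$. Choose $\Pi$ so that the numbers $|x_i^Tw_j|$ are not all equal. The ratio $\cosh(\mu t)/\cosh t$ is strictly monotone in $|t|$, so $\varphi'(X_0w_j)$ and $\varphi'(X_0w_{j'})$ are linearly independent. By (14), the map $\Pi\mapsto(w_j,w_{j'})$ is a submersion there. Since $L\ge2$, its values cannot all be parallel pairs.

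(ii) *The vector $t^0=X_0w_1(\Pi)$ has no zero entry, and the entries of $\coth t^0$ are $\mathbb Q$-independent.* Indeed, the functions $w\mapsto\coth(x_i^Tw)$ have poles on distinct real hyperplanes, so they are linearly independent. Each nontrivial rational combination of them vanishes only on a null set.

Fix such a $\Pi$. The space $S=\ker\big(\Pi^T\operatorname{diag}\varphi''(t^0)\big)$ is a complement of $\operatorname{col}X_0$. It contains $\coth t^0$, by (11) and the identity $\varphi''\coth=-2\varphi'$. Each $\lambda_j$ is nonzero and orthogonal to $\operatorname{col}X_0$, so it is not orthogonal to $S$. We can therefore choose $\xi\in S$ with $\mathbb Q$-independent entries and with $\lambda_j^T\xi\ne0$ for all $j$.

**Step 4: the contradiction.** Let $W_j(s)$ be the analytic solution of

$$\Pi^T\varphi'(X_0W+s\xi)=0,\qquad W_j(0)=w_j(\Pi).$$

Put $t(s)=X_0W_1(s)+s\xi$. Since $\xi\in S$, we have $W_1'(0)=0$ and $t'(0)=\xi$. The $n$ entries of $t(s)$ are thus $\mathbb Q$-independent modulo constants. Ax's theorem gives

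$$\operatorname{trdeg}_{\mathbb R}\mathbb R(t,e^{2t})\ge n+1. \tag{15}$$

Take $X'=X_0+\xi c^T$ with $c$ small. Then $w_j(X',\Pi)=W_j(s_j)$, where $s_j=c^TW_j(s_j)$. Identity (12) becomes

$$\sum_j(\lambda_j^T\xi)\,s_j=0.$$

Fix $b\in\mathbb R^L$ with $b^TW_j(0)\ne0$ for all $j$. On the $j$th curve, use the local parameter $q=s/b^TW_j(s)$. For $b'\in\mathbb R^L$, define

$$P_j(q)=\frac{b'^TW_j(s)}{b^TW_j(s)},\qquad h_j(q)=(\lambda_j^T\xi)\,s .$$

By (i), the values $P_j(0)$ are distinct for $b'$ in a dense open set. For $c=\alpha b+\beta b'$, the equation for $s_j$ reads $q=\alpha+\beta P_j(q)$. Lemma 7 shows that $P_1$ is algebraic over $\mathbb R(q)$.

Let $b'$ run through a basis. It follows that all entries of $t$ are algebraic over $\mathbb R(q,b^TW_1)$, which has transcendence degree at most two.

Finally, the $n$ functions $\varphi'(t_i)$ satisfy the $L$ independent linear equations $\Pi^T\varphi'(t)=0$, and $e^{2t_i}$ is algebraic over $\mathbb R(\varphi'(t_i))$. Consequently

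$$\operatorname{trdeg}_{\mathbb R}\mathbb R(t,e^{2t})\le2+(n-L)\le n,$$

which contradicts (15). □

## C Proof of Theorem 3

Fix $w^{(0)}$ with $\bar w^{(0)}\ne0$. Let $w^{(1)},\dots,w^{(k)}$ be positive multiples of it with pairwise irrational ratios, and put $t_a=\tilde x^Tw^{(a)}$. Consider the $n_k$ functions of $x$

$$1,\qquad\varphi(t_a),\qquad\tilde x_p\,\varphi'(t_a),\qquad\tilde x_p\tilde x_q\,\varphi''(t_a)\quad(p\le q).$$

They are linearly independent. Indeed, different units have disjoint infinite families of complex polar hyperplanes. In a linear relation, the polynomial multiplying $\varphi''(t_a)$ must vanish on all the hyperplanes of unit $a$, so it is zero. The same argument then applies to $\varphi'(t_a)$ and to $\varphi(t_a)$.

Write $g_r(w)=\sum_ir_i\varphi(\tilde x_i^Tw)$. On almost every set of at least $n_k$ inputs, the functions above remain independent. We can therefore choose $r\perp\mathbf 1$ so that $g_r$ has any prescribed value, gradient and Hessian at each $w^{(a)}$.

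Likewise, $k$ of these units can interpolate arbitrary targets on almost every set of at most $k$ inputs. This shows that the global minimum is zero in both settings.

**(a)** On the inputs of task 1, choose $r$ so that $g_r$ has value zero, gradient zero and identity Hessian at $w^{(1)},\dots,w^{(k)}$. Take the one-output network with these $k$ units and output weights $1$, and let its targets be its outputs minus $r$. This is a critical point. Its Hessian is positive definite, by (4) and the independence of the features.

For all nearby targets there is thus a nearby critical point. Its output weights are positive, its residual $r$ is nonzero, and each of its hidden weights is a nondegenerate local minimum of $g_r$ with value zero. Its $k$ units can still interpolate arbitrary targets of the other tasks. Choose the remaining output weights so that they do.

Split one unit into equal copies to reach width $H$. Let $F_1^*$ be the resulting output on task 1, and note that $r^TF_1^*=0$. For every nearby parameter, with output $F_1$ on task 1 and first output weights $v_{j1}>0$,

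$$E\ \ge\ \tfrac12\|r+F_1-F_1^*\|^2\ \ge\ \tfrac12\|r\|^2+\sum_jv_{j1}\,g_r(w_j)\ \ge\ \tfrac12\|r\|^2 .$$

Equality holds at the constructed point, so it is a local minimum.

**(b)** Use $k=2$ to choose a unit vector $r\perp\mathbf 1$ with two properties. At $w_*=w^{(1)}$, the function $g_r$ has a nondegenerate local minimum of value zero. At $w^{(2)}$, it vanishes with nonzero gradient. Let $\Sigma$ be a small regular piece of its zero set through $w^{(2)}$. It has dimension $d-1\ge1$.

The vectors $\varphi(Xw)$, $w\in\Sigma$, span $r^\perp$. Otherwise $g_{r'}$ vanishes on $\Sigma$ for some $r'$ not parallel to $r$, and $\nabla g_{r'}=\mu\nabla g_r$ there for an analytic function $\mu$. Lemma 4, with $R=(r,r')$ and $c=(-\mu,1)^T$, would then make every analytic curve in $\Sigma$ constant.

Put $\varphi_*=\varphi(Xw_*)$. Choose $w_1,\dots,w_s\in\Sigma$ so that $\varphi_*,\varphi_1,\dots,\varphi_s$, together with $\mathbf 1$ in the model with biases, form a basis of $r^\perp$. Here $s=N-3$ with biases and $s=N-2$ without, so $s<M$.

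For $\rho$ near $r$, let $w(\rho)$ be the local minimum of $g_\rho$ near $w_*$. Let $\mathcal S$ be the set of unit vectors $\rho$ near $r$ with $g_\rho(w(\rho))=0$, and also with $\rho\perp\mathbf 1$ in the model with biases. It is a manifold. Its tangent space at $r$ is the orthogonal complement of $r$ and $\varphi_*$, and of $\mathbf 1$ with biases. The functions $\rho^T\varphi_1,\dots,\rho^T\varphi_s$ are therefore local coordinates on $\mathcal S$.

For a constant $C$, set

$$Y^0=(\varphi_*-r)e_M^T+C\sum_{j\le s}\varphi_je_j^T .$$

Then

$$\|(Y^0)^T\rho\|^2=\big((\varphi_*-r)^T\rho\big)^2+C^2\sum_{j\le s}(\rho^T\varphi_j)^2 .$$

The first term is critical on $\mathcal S$ at $r$. For large $C$, the sum has a nondegenerate local minimum there. For every $Y$ near $Y^0$, the function $\|Y^T\rho\|^2$ thus has a local minimum $\rho_Y\in\mathcal S$ near $r$. The vector $u=-Y^T\rho_Y$ is close to $e_M$.

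Replace $w_*$ by $w(\rho_Y)$, and move $w_1,\dots,w_s$ slightly so that they lie on the zero set of $g_{\rho_Y}$. The resulting features, with $\mathbf 1$ in the model with biases, form a basis of $\rho_Y^\perp$. The columns of $Y+\rho_Yu^T$ lie in this space, so these $s+1$ units realize $F=Y+\rho_Yu^T$. The output weight $v_*$ of the unit $w(\rho_Y)$ is close to $e_M$, and hence $v_*^Tu>0$. Split this unit into $H-s$ equal copies. The error is $\frac12\|Y^T\rho_Y\|^2>0$.

Now take any sufficiently close parameter. By the implicit function theorem, there is $\rho\in\mathcal S$ near $\rho_Y$ that is orthogonal to the features of its $s$ unsplit units. For each copy $j$, we have $g_\rho(w_j)\ge0$ and $v_j^T(-Y^T\rho)>0$. Therefore

$$2E\ \ge\ \|(F-Y)^T\rho\|^2=\Big\|\sum_{\text{copies}}g_\rho(w_j)\,v_j-Y^T\rho\Big\|^2\ \ge\ \|Y^T\rho\|^2\ \ge\ \|Y^T\rho_Y\|^2 .$$

The constructed point is a local minimum. □
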